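\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{On the optimality of the maximum residual block Kaczmarz method for large random linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum residual block Kaczmarz (MRBK) method of Sun and Qin inspects the whole residual in order to choose each block. We ask whether it makes the best choices. For large non-square random matrices with independent entries, split into a fixed number $t$ of equal blocks, we prove that MRBK has the smallest convergence factor among all block selection rules if and only if $t\le3$. We first show that the method repeats the order of its first sweep, and we find its limiting error at every step. For $t=3$, an entropy inequality shows that no other order is asymptotically faster. For $t\ge4$, a fixed order that exchanges two blocks at long intervals has a strictly smaller convergence factor, although it ignores the data. The error formula reproduces nine of the ten published iteration counts on random matrices to within two steps.
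\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
\end{equation}
whose rows are divided into blocks $(A_1,b_1),\dots,(A_t,b_t)$. A block Kaczmarz step projects the current iterate onto the solutions of one block:
\[
x_k=x_{k-1}+A_{i_k}^\dagger(b_{i_k}-A_{i_k}x_{k-1}).
\]
The methods of this family differ in how they choose $i_k$.

Kaczmarz \cite{K} took single rows in cyclic order, and Strohmer and Vershynin \cite{SV} sampled them at random. Rules that take the row with the largest residual were studied by Ansorge \cite{An} and Nutini et al.\ \cite{Nu}. For blocks, Needell and Tropp \cite{NT} analysed random selection, Necoara \cite{Ne} replaced the projection by an averaged step, and Liu and Gu \cite{LG} used a greedy randomized rule. Sun and Qin \cite{SQ} proposed the MRBK method, in which $i_k$ maximizes $\|b_i-A_ix_{k-1}\|_2$. They proved that each step after the first multiplies the squared error by at most
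\begin{equation}\label{SQ}
1-\frac{\sigma_{\min}^2(A)}{\beta(t-1)},\qquad \beta=\max_i\|A_i\|_2^2 .
\end{equation}
Their random test matrices have between 3 and 13 large blocks, and on these MRBK needs far fewer steps than \eqref{SQ} suggests.

Upper bounds cannot tell which of two rules is faster, and less is known about direct comparisons. Recht and R\'e \cite{RR} compared sampling with and without replacement; their matrix inequality was disproved by Lai and Lim \cite{LL}. Darwin et al.\ \cite{Da} showed by examples that ordering subspaces greedily by their angles can be suboptimal. Tsipory et al.\ \cite{Ts} compared greedy and random orders, and proved an approximation guarantee for one greedy pass when each block has corank one. The closest work is that of De Sa, Ahle, Bulatov and R\'e \cite{DS}. They analysed the single-row method on Gaussian matrices by free probability, and showed for square systems that one fixed cyclic order beats both independent sampling and back-and-forth sweeps.

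In this paper we compare MRBK with \emph{all} selection rules, on the kind of random system used in \cite{SQ}. The dimension tends to infinity first, with $t$ fixed and $m/n\to\gamma\ne1$. The convergence factor is then the asymptotic reduction of the squared error per step. We determine this factor for MRBK and prove that it is the smallest possible when $t=3$. When $t\ge4$ it is never the smallest: rare changes of the cyclic order beat both the greedy rule and every fixed cyclic order. The case $t=2$ is trivial, since alternation is the only useful order.

Section~\ref{s2} identifies the order that MRBK follows, and Section~\ref{s3} computes its error. Sections~\ref{s4} and~\ref{s5} treat $t=3$ and $t\ge4$. Section~\ref{s6} compares the theory with the experiments of \cite{SQ}, and Section~\ref{s7} concludes.

\medskip\noindent\textbf{Notation and standing assumptions.}
Fix $t\ge2$ and $p\in(0,1)$, and put
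\[
q=1-p,\qquad r=p/q,\qquad \gamma=tp,\qquad c=\max(0,1-\gamma).
\]
Let $n\to\infty$ with $m/n\to\gamma$. The entries of $\sqrt n\,A$ are independent copies of a fixed random variable with mean $0$, variance $1$ and all moments finite. This includes Gaussian entries that are kept with a fixed probability and otherwise set to zero. The rows may afterwards be scaled to unit length. The partition is independent of the entries and has blocks of $m/t+O(1)$ rows.

We take $b=Ax_*$ with an independent standard Gaussian vector $x_*$, and we start from $x_0=0$. With $x_\star=A^\dagger b$, the relative error is $\mathrm{RSE}_k=\|x_k-x_\star\|_2^2/\|x_\star\|_2^2$. Block indices are read modulo $t$. The symbols $C$ and $c_1$ denote positive constants that depend only on $t$ and $p$ and may change from line to line.

\section{The block order of the maximum residual method}\label{s2}

The order can be identified for a wider class of updates.

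\begin{method}\label{m1}
Let $\theta$ be continuous on $(0,\infty)$. For $k=1,2,\dots$:
\begin{enumerate}
\item select $i_k\in\arg\max_i\|b_i-A_ix_{k-1}\|_2$;
\item set $x_k=x_{k-1}+A_{i_k}^T\theta(A_{i_k}A_{i_k}^T)(b_{i_k}-A_{i_k}x_{k-1})$.
\end{enumerate}
\end{method}

MRBK is the case $\theta(\lambda)=1/\lambda$. Put $F(0)=1$ and $F(\lambda)=1-\lambda\theta(\lambda)$ for $\lambda>0$. A step with block $j$ multiplies $x-x_*$ by $F(H_j)$, where $H_j=A_j^TA_j$.

We use two standard facts. First, the $H_j$ are asymptotically free (see \cite[Section 5.4]{AGZ} and \cite{NS}). That is, the normalized trace of each monomial in them converges in probability to the trace $\tau$ of the same monomial in free operators $h_1,\dots,h_t$. Each $h_j$ has the Marchenko--Pastur law $\nu$, which has mass $q$ at $0$ and mass $p$ on $I=[(1-\sqrt p)^2,(1+\sqrt p)^2]$. Second, with probability tending to one, all eigenvalues of $A_jA_j^T$ lie in any given neighbourhood of $I$ \cite{BY}. Scaling the rows changes $A$ by $o(1)$ in norm and affects neither fact.

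Write $F_j=F(h_j)$ and $\|Y\|_2^2=\tau(Y^*Y)$, and let $\|Y\|$ be the operator norm. An element is \emph{centred} if its trace is zero.

\begin{lemma}\label{lim}
Apply the update of Method~\ref{m1} with fixed indices $i_1,\dots,i_k$, and let $W=F_{i_k}\cdots F_{i_1}$. Then, in probability,
\[
\frac1n\|b_j-A_jx_k\|_2^2\to\tau(h_jWW^*),\qquad
\mathrm{RSE}_k\to\mathcal E(i_1,\dots,i_k):=\frac{\|W\|_2^2-c}{1-c}.
\]
\end{lemma}

\begin{proof}
The function $F$ is a uniform limit of polynomials on the union of $\{0\}$ and a small neighbourhood of $I$. Hence the convergence of traces extends to products of the $H_j$ and $F(H_j)$. For symmetric $M$ independent of $x_*$, the form $x_*^TMx_*/n$ has conditional mean $\operatorname{tr}M/n$ and variance at most $2\|M\|^2/n$. This gives the first limit, and also $\|x_k-x_*\|_2^2/n\to\|W\|_2^2$.

Now $x_k-x_\star$ is orthogonal to $x_*-x_\star$, which is the projection of $x_*$ onto $\ker A$. The Marchenko--Pastur law gives $\dim\ker A/n\to c$, and the second limit follows.
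\end{proof}

There are only $t^k$ sequences of length $k$, so the limits hold for all of them simultaneously. They therefore also apply to indices chosen adaptively.

\begin{theorem}\label{cyc}
Suppose that $F^2$ is nonincreasing and nonconstant on $\{0\}\cup I$, and that $\int F\,d\nu\neq0$. For each fixed $K\geq t$, with probability tending to one, Method~\ref{m1} selects a permutation $(i_1,\dots,i_t)$ of the blocks and then satisfies $i_k=i_{k-t}$ for $t<k\le K$.
\end{theorem}

\begin{proof}
Suppose that the first $k$ indices are cyclic. Relabel them as $1,2,\dots,t,1,2,\dots$, and let $W$ be the corresponding product. Unused blocks have equal limiting residuals, by symmetry. We claim that
\begin{equation}\label{age}
\tau(\Delta WW^*)>0,\qquad \Delta=h_i-h_j,
\end{equation}
whenever $j\equiv i+1$, block $j$ has been used, and $i\not\equiv k$. Then the largest limiting residual belongs exactly to the unused blocks if there are any, and to block $k+1$ otherwise. The theorem follows by induction from Lemma~\ref{lim}.

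Put $S=F_jF_i$. Then
\[
W=C_dSC_{d-1}\cdots SC_0G,
\]
where either $G=1$ and $d\ge1$ (if $j\ne1$), or $G=F_j$ and $d\ge0$ (if $j=1$). Each $C_l$ is a possibly empty product of distinct $F$'s with indices other than $i,j$, so $\tau(C_l)\neq0$.

Let $\mathcal B$ be the algebra of $h_i,h_j$, and let $\mathcal C$ be the algebra of the other $h$'s. Split factors repeatedly into their trace and their centred part. Since centring a polynomial in $S$ gives a polynomial in $S$, we obtain
\[
W=\varphi(S)G+\sum_{l\ge0}S^l\eta_l .
\]
Here $\varphi$ is a real polynomial of degree $d$, with leading coefficient $\prod_l\tau(C_l)$. Each $\eta_l$ is a real combination of alternating products of centred elements of $\mathcal C$ and $\mathcal B$ that begin in $\mathcal C$.

For $y\in\mathcal B$, freeness gives $\tau(y\eta_l)=0$ and $\tau(y\eta_l\eta_{l'}^*)=\tau(y)\tau(\eta_l\eta_{l'}^*)$. The matrix $(\tau(\eta_l\eta_{l'}^*))$ is real and positive semidefinite. Factoring it produces real polynomials $\varphi_\alpha$ with
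\begin{equation}\label{dec}
\tau(\Delta WW^*)=\tau\big(\Delta\varphi(S)G^2\varphi(S)^*\big)+\sum_\alpha\tau\big(\Delta\varphi_\alpha(S)\varphi_\alpha(S)^*\big).
\end{equation}

Let $Y$ be a real polynomial in $S$. Exchanging $h_i$ and $h_j$ preserves $\tau$ and sends $Y$ to $Y^*$. Let $E_i,E_j$ be the spectral measures of $h_i,h_j$, and put
\[
\Phi(\lambda,\lambda')=\tfrac12(\lambda-\lambda')\big(F(\lambda')^2-F(\lambda)^2\big)\ge0 .
\]

First write $Y=y_0+F_j\Psi$. The element $\Psi$ is a real combination of the products $F_i(F_jF_i)^l$, so it is self-adjoint. By the exchange symmetry,
\begin{equation}\label{one}
\tau(\Delta YY^*)=\tau\big(h_j(Y^*Y-YY^*)\big)=\tau\big(h_j(\Psi F_j^2\Psi-F_j\Psi^2F_j)\big)=\int\Phi\,dM_1,
\end{equation}
where $M_1(d\lambda,d\lambda')=\|E_j(d\lambda)\Psi E_j(d\lambda')\|_2^2$ is a symmetric positive measure.

Next, $YF_j=F_jY^*$ is self-adjoint. The measure $M_2(d\lambda,d\lambda')=\|E_j(d\lambda)Y^*E_i(d\lambda')\|_2^2$ is symmetric, as one sees by exchanging $i,j$ and taking adjoints. Hence
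\begin{equation}\label{two}
\tau(\Delta YF_j^2Y^*)=\int(\lambda'-\lambda)F(\lambda)^2\,dM_2=\int\Phi\,dM_2 .
\end{equation}

Thus every term of \eqref{dec} is nonnegative. Take $Y=\varphi(S)$. The integral \eqref{one} vanishes only if $F_j^2\Psi=\Psi F_j^2$, and \eqref{two} vanishes only if $F_j^2Y^*=Y^*F_i^2$. Expand these equations into alternating products of centred functions of $h_i$ and $h_j$. In the equation relevant to $G$, each side has a single longest product, which is nonzero because $F$ and $F^2$ are nonconstant. On the left it begins with a function of $h_j$, and on the right with a function of $h_i$. So the equation fails, and \eqref{age} follows.
\end{proof}

\begin{remark}
Besides MRBK, the theorem covers relaxed projections ($\theta=\omega/\lambda$ with $0<\omega<2$ and $\omega p\ne1$) and regularized ones ($\theta=1/(\lambda+\delta)$ with $\delta>0$). It also covers averaged steps with a constant $\theta\in(0,(1+\sqrt p)^{-2}]$. It does not cover the adaptive step of the MRABK method in \cite{SQ}.
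\end{remark}

\section{The convergence factor of the MRBK method}\label{s3}

From now on the steps are exact projections, so $F_j=Q_j$, where $Q_1,\dots,Q_t$ are free projections of trace $q$. Put
\[
e_j=\frac{Q_j-q}{\sqrt{pq}},\qquad\text{so that}\qquad e_j^2=1+\kappa e_j,\quad \kappa=\frac{p-q}{\sqrt{pq}} .
\]
A \emph{word} is a finite sequence $w=w_1\cdots w_N$ of indices with no two neighbours equal; its length is $|w|=N$. By freeness, the products $e_w=e_{w_1}\cdots e_{w_N}$ form an orthonormal basis of the $L^2$ space of the algebra generated by the $Q_j$. The algebra acts on this space by left multiplication.

For $Y=\sum_wY(w)e_w$, we call $f(w)=r^{-|w|/2}Y(w)$ the \emph{profile} of $Y$. If $w$ does not begin with $j$, then
\[
Q_je_w=qe_w+\sqrt{pq}\,e_{jw},\qquad Q_je_{jw}=\sqrt{pq}\,e_w+pe_{jw}.
\]
So $Q_j$ has a nonnegative matrix, and on profiles it acts by
\begin{equation}\label{avg}
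f(w),\ f(jw)\ \longmapsto\ qf(w)+pf(jw).
\end{equation}

Let $\Pi=Q_1\wedge\dots\wedge Q_t$. By \eqref{avg}, the vectors fixed by all $Q_j$ are those with constant profile. The sum $\sum_wr^{|w|}$ equals $1/(1-\gamma)$ if $\gamma<1$ and is infinite otherwise. Thus $\Pi$ acts with rank at most one and has the constant profile $c$. Since $Q_j\Pi=\Pi Q_j=\Pi$,
\begin{equation}\label{err}
\mathcal E(i_1,\dots,i_k)=\frac{\|Q_{i_k}\cdots Q_{i_1}-\Pi\|_2^2}{1-c}.
\end{equation}

Define $s>0$, $\rho$ and $\mu_0,\mu_1,\dots$ by
\begin{equation}\label{rho}
p(1+s+\dots+s^{t-1})=1,\qquad \rho=\frac{(q+ps^{t/2})^2}{s},\qquad
\sum_{L\ge0}\mu_Lz^L=\frac{1+rz^t}{1-r(z+\dots+z^{t-1})}.
\end{equation}
We have $s>1$ if $\gamma<1$, and $s<1$ if $\gamma>1$. In both cases $s=q+ps^t$, so $\rho<1$ by the Cauchy--Schwarz inequality. The next theorem is a block counterpart of the single-row calculation in \cite{DS}.

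\begin{theorem}\label{rate}
Let $D_k=k-tB_k$, where $B_k$ is binomial with parameters $k\ge1$ and $p$. For MRBK, $\mathrm{RSE}_k$ converges in probability to
\begin{equation}\label{curve}
\mathcal E_k=\frac1{1-c}\sum_{L\ge0}\mu_L\big(\phi_k(L)-c\big)^2,\qquad
\phi_k(L)=\E\Big[\frac{D_k}{k}\,\mathbf 1\{D_k\ge L\}\Big].
\end{equation}
If $t\ge3$ and $\gamma\ne1$, then $c_1k^{-1/2}\rho^k\le\mathcal E_k\le Ck^{-1/2}\rho^k$ for all large $k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{cyc} we may take $i_k\equiv k$. Write $W_k=Q_k\cdots Q_1$, and let $[a]\in\{0,\dots,t-1\}$ be the residue of $a$. Define
\[
L_k(\emptyset)=0,\qquad L_k(w)=1+[k-w_1]+\sum_{l<|w|}[w_l-w_{l+1}] .
\]
Then $|w|\le L_k(w)\le t|w|$, and $\mu_L$ is the sum of $r^{|w|}$ over the words with $L_k(w)=L$.

Let $j\equiv k+1$, and suppose that $w$ does not begin with $j$. Then $L_k(jw)=L_k(w)+t$ and $L_{k+1}(jw)=L_k(w)+1$. Also $L_{k+1}(w)=L_k(w)+1$ unless $w$ is empty. By \eqref{avg}, $Q_j$ therefore maps a profile $\phi\circ L_k$ to $\phi'\circ L_{k+1}$, where
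\begin{equation}\label{rec}
\phi'(L+1)=q\phi(L)+p\phi(L+t),\qquad \phi'(0)=\phi'(1).
\end{equation}

Start from $\phi_0=\mathbf 1_{\{0\}}$. The differences $\delta_k(L)=\phi_k(L)-\phi_k(L+1)$ obey the first equation in \eqref{rec}, with $\delta_0=\mathbf 1_{\{0\}}$ and $\delta_k(0)=0$ for $k\ge1$. So $\delta_k(L)$ is the probability that a walk from $L$, with steps $-1$ and $t-1$ of probabilities $q$ and $p$, first reaches $0$ at time $k$. By the hitting time theorem \cite{HK}, this probability is $(L/k)\PP(D_k=L)$. Summing the differences and using \eqref{err} proves \eqref{curve}.

Now let $t\ge3$ and $\gamma\ne1$. Put $\zeta=\sqrt s$ and $p'=p\zeta^t/(q+p\zeta^t)$, and let $\PP'$ be the law under which $B_k$ has parameter $p'$. Then
\[
\PP(D_k=\ell)=\rho^{k/2}\zeta^\ell\,\PP'(D_k=\ell).
\]
The mean of $D_k$ under $\PP'$ is $vk$, where $v=1-tp'$. We have $v>0$, because the arithmetic--geometric mean inequality gives $(t-1)s^{t/2}<s+\dots+s^{t-1}=q/p$.

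Since $\E D_k/k=1-\gamma$, we obtain $\phi_k(L)-c=\rho^{k/2}\zeta^Lg_k(L)$, where
\[
g_k(L)=\sum_{\ell\ge L}\zeta^{\ell-L}\frac\ell k\PP'(D_k=\ell)\quad(\gamma>1),\qquad
g_k(L)=-\sum_{\ell<L}\zeta^{\ell-L}\frac\ell k\PP'(D_k=\ell)\quad(\gamma<1).
\]
In both cases, with $\xi=\min(\zeta,1/\zeta)<1$,
\begin{equation}\label{g}
|g_k(L)|\le t\sum_\ell\xi^{|\ell-L|}\,\PP'(D_k=\ell).
\end{equation}

The numbers $rs^d$, $1\le d<t$, sum to one. By the renewal theorem, the positive sequence $\mu_Ls^L$ has a positive limit. Hence $\mathcal E_k$ is comparable to $\rho^k\sum_Lg_k(L)^2$.

By \eqref{g} and Young's inequality, this sum is at most $C\max_\ell\PP'(D_k=\ell)\le Ck^{-1/2}$. Conversely, let $|L-vk|\le\sqrt k$. The terms of $g_k(L)$ with $\ell\geq0$ have the same sign, and those with $\ell<0$ total at most $t\xi^L$ in absolute value. The de Moivre--Laplace theorem then gives $|g_k(L)|\ge c_1k^{-1/2}$ for large $k$. Summing over these $L$ gives the lower bound.
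\end{proof}

\section{Optimality of the MRBK method for three blocks}\label{s4}

We first relate the two norms, following Haagerup's argument for free groups \cite{Ha}. Let $\bar y$ be the reversal of a word $y$, and let $Y_N$ be the part of $Y$ supported on words of length $N$. For finitely supported $Y$ and $h$, repeated use of $e_j^2=1+\kappa e_j$ gives
\begin{equation}\label{prod}
Yh=\sum_{a,d\ge0}(U_{a,d}+\kappa U'_{a,d}),
\end{equation}
where
\[
U_{a,d}=\sum Y(u\bar y)\,h(yz)\,e_{uz},\qquad U'_{a,d}=\sum Y(uj\bar y)\,h(yjz)\,e_{ujz}.
\]
The sums run over $|u|=a$, $|y|=d$, all $z$ and all indices $j$, subject to each displayed concatenation being a word. The Cauchy--Schwarz inequality in $y$ gives
\begin{equation}\label{piece}
\|U_{a,d}\|_2\le\|Y_{a+d}\|_2\|h\|_2,\qquad \|U'_{a,d}\|_2\le\|Y_{a+d+1}\|_2\|h\|_2 .
\end{equation}
Consequently
\begin{equation}\label{haag}
\|Y\|\le(1+|\kappa|)\sum_N(N+1)\|Y_N\|_2 ,
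\end{equation}
and this extends to every $Y$ for which the right side is finite. In particular, $\|Y\|\le CN^{3/2}\|Y\|_2$ if $Y$ is supported on lengths at most $N$, where $N\geq1$.

\begin{theorem}\label{three}
Let $t=3$ and $\gamma\ne1$. Every sequence of $k\geq1$ indices satisfies
\[
\mathcal E(i_1,\dots,i_k)\ge c_1k^{-3}\rho^k .
\]
Thus no selection rule has a smaller convergence factor than MRBK.
\end{theorem}

\begin{proof}
Let $W=Q_{i_k}\cdots Q_{i_1}$. It suffices to prove
\begin{equation}\label{oplow}
\|W-\Pi\|\ge\rho^{k/2}.
\end{equation}
Indeed, beyond length $k$ the element $W-\Pi$ agrees with $-\Pi$, and $\|\Pi_N\|_2$ decays geometrically. So in \eqref{haag} the lengths $N>Ck$ contribute at most $\rho^{k/2}/2$, for a suitable $C$. Then \eqref{oplow} gives $\rho^{k/2}\le Ck^{3/2}\|W-\Pi\|_2$, and \eqref{err} finishes the proof.

\emph{Step 1: reduction to one operator and its transpose.}
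Let $R$ permute the basis by adding $1$ to every letter. Then $Q_j=R^jQ_0R^{-j}$ and $R\Pi=\Pi R=\Pi$. The contraction $T=Q_0R^{-1}Q_0$ has nonnegative entries, finitely many of which are nonzero in each row and column.

Delete immediate repetitions of indices. If one index remains, then $\|W-\Pi\|=1$. Otherwise, since $t=3$, consecutive indices differ by $\pm1$. Hence $W=R^{i_k}VR^{-i_1}$, where $V=V_K\cdots V_1$, $1\le K<k$, and each $V_i$ is $T$ or $T^*$. We shall show that $\|V-\Pi\|\ge\rho^{K/2}$.

\emph{Step 2: test vectors on long words.}
Fix $N>2K$. Consider the vector with profile $\phi\circ L_0$, where $\phi(L)=\zeta^L$ for $J\le L\le2J$ and $\phi(L)=0$ otherwise. For $J\ge2$ it is fixed by $Q_0$. After $N$ applications of \eqref{rec}, the function $\phi$ becomes $\rho^{N/2}\zeta^L$ on $J+N\le L\le2J-2N$.

Let $f$ be this vector, normalized. Since $T^N=R^{-N}Q_N\cdots Q_1Q_0$ and $\mu_Ls^L$ has a positive limit,
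\[
Z:=\|T^Nf\|_2\ge\tfrac12\rho^{N/2}\qquad\text{for all large }J.
\]
Put $g=T^Nf/Z$. Both $f$ and $g$ have nonnegative coefficients and finite support.

\emph{Step 3: an entropy inequality.}
Here $f(w)$ and $g(w)$ denote coefficients. Give a sequence of words $(X_0,\dots,X_N)$ the probability
\[
Z^{-1}f(X_0)\,T(X_1,X_0)\cdots T(X_N,X_{N-1})\,g(X_N).
\]
This is a Markov chain. Let $\pi_l$ be the law of $X_l$, let $H$ denote entropy, and put
\[
a_l=\E\log T(X_l,X_{l-1})+H(X_{l-1},X_l)-\tfrac12H(X_{l-1})-\tfrac12H(X_l).
\]
The entropy of the chain is the sum of the entropies of consecutive pairs, minus those of the interior variables. Computing it also from the displayed probability gives
\begin{equation}\label{sum}
\log Z=\sum_{l=1}^Na_l+\frac12\E\log\frac{f(X_0)^2}{\pi_0(X_0)}+\frac12\E\log\frac{g(X_N)^2}{\pi_N(X_N)}\le\sum_{l=1}^Na_l .
\end{equation}
The last step is Jensen's inequality.

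Choose $l_0\in\{K,\dots,N-K\}$. Put $l_i=l_{i-1}+1$ if $V_i=T$, and $l_i=l_{i-1}-1$ if $V_i=T^*$. Form a Markov chain $(X'_0,\dots,X'_K)$ in which $(X'_{i-1},X'_i)$ has the law of $(X_{l_{i-1}},X_{l_i})$. This is possible because the marginals of consecutive pairs agree.

Expand $\langle\sqrt{\pi_{l_K}},V\sqrt{\pi_{l_0}}\rangle$ as a sum over paths. By Jensen's inequality, its logarithm is at least the expected logarithm of the path weight under the new chain, plus the entropy of that chain. That is,
\begin{equation}\label{jen}
\log\big\langle\sqrt{\pi_{l_K}},V\sqrt{\pi_{l_0}}\big\rangle\ge\sum_{i=1}^Ka_{\max(l_{i-1},l_i)} .
\end{equation}
The same inequality for a single factor $T$ shows that every $a_l\le\log\|T\|\le0$.

Now sum \eqref{jen} over the $N-2K+1$ choices of $l_0$. For fixed $i$ the subscripts on the right are distinct, so by \eqref{sum} their total contribution is at least $\log Z$. Hence some $l_0$ satisfies
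\[
\big\langle\sqrt{\pi_{l_K}},V\sqrt{\pi_{l_0}}\big\rangle\ge\big(\tfrac12\rho^{N/2}\big)^{K/(N-2K+1)} .
\]
These two unit vectors are supported on words of length at least $J/3-2N$. Since $\Pi$ has rank at most one, their images under $\Pi$ tend to zero as $J\to\infty$. Letting $J\to\infty$ and then $N\to\infty$ gives $\|V-\Pi\|\ge\rho^{K/2}$.
\end{proof}

\begin{remark}
Step 3 adapts the entropy description of a Perron root \cite{DV}. It is a relative, for products, of Levinger's inequality for convex combinations of a nonnegative matrix and its transpose \cite{Le}. The assumption $t=3$ matters only because any two distinct indices are then neighbours in the cycle. With four blocks there are cyclic orders that are neither rotations nor reversals of each other, and the next section exploits this.
\end{remark}

\section{A faster fixed order for four or more blocks}\label{s5}

\begin{method}\label{m2}
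Let $t\ge4$, and let $k$ be a multiple of $t$. Repeat the following two phases:
\begin{enumerate}
\item perform $k$ projection steps in the cyclic order $1,2,3,\dots,t$;
\item perform $k$ projection steps in the cyclic order $2,1,3,\dots,t$.
\end{enumerate}
\end{method}

The bound in Theorem~\ref{rate} contains the factor $k^{-1/2}$, which a fixed cyclic order gains only once. We show that Method~\ref{m2} gains it again in each phase, up to logarithms.

\begin{theorem}\label{four}
Let $t\ge4$ and $\gamma\ne1$. For every sufficiently large multiple $k$ of $t$, the indices of Method~\ref{m2} satisfy
\[
\mathcal E(i_1,\dots,i_K)\le C_k\,\tilde\rho^{\,K}\quad\text{for all }K,\qquad\text{where }\tilde\rho=4^{-1/(8k)}\rho<\rho
\]
and $C_k$ does not depend on $K$.
\end{theorem}

\begin{proof}
Let $X=\rho^{-k/2}(W_k-\Pi)$, and obtain $X'$ from $X$ by exchanging the labels $1$ and $2$. Theorem~\ref{rate} gives
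\begin{equation}\label{small}
\|X\|_2=\|X'\|_2\le Ck^{-1/4}.
\end{equation}
We shall prove that $\|(X'X)^4\|\to0$ as $k\to\infty$.

\emph{Step 1: the two phases are concentrated on different words.}
Put $M(i,j)=rs^{[i-j]}$ for $i\ne j$, and $M(i,i)=0$. This matrix is irreducible and doubly stochastic. By the proof of Theorem~\ref{rate},
\begin{equation}\label{markov}
X(w)^2=r^{|w|}s^{L_k(w)}g_k(L_k(w))^2\le Cg_k(L_k(w))^2\prod_{l<|w|}M(w_l,w_{l+1}).
\end{equation}
The products on the right sum to $t$ over the words of any given positive length.

Let $M'$ be $M$ with the labels $1,2$ exchanged. Since $s\ne1$ and $t\ge4$,
\[
M'(1,2)=rs\ne M(1,2),\qquad M'(4,3)=rs\ne M^T(4,3).
\]
Put $\ell=\lceil\log^2k\rceil$. A \emph{window} of a word is a block of $\ell$ consecutive letters. Let $\mathcal A$ be the set of words of length $\ell$ in which the frequency of each consecutive pair $(i,j)$ is within $\varepsilon_0$ of $M(i,j)/t$. Define $\mathcal A'$ in the same way from $M'$. For a small fixed $\varepsilon_0>0$,
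\begin{equation}\label{disj}
\text{no word of $\mathcal A'$ lies in $\mathcal A$, and no reversal of such a word lies in $\mathcal A$.}
\end{equation}

Let $\widetilde X$ be the part of $X$ on words of length between $4\ell$ and $2k$ all of whose windows lie in $\mathcal A$. We bound the discarded words using \eqref{g} and \eqref{markov}.
\begin{itemize}
\item If $|w|<4\ell$, then $L_k(w)\le4t\ell$. Since $v>0$, Hoeffding's inequality gives $|g_k(L_k(w))|\le Ce^{-c_1k}$.
\item If $|w|>2k$, then $|g_k(L_k(w))|\le t\xi^{|w|-k}$, because $D_k\le k$.
\item For the other lengths, $|g_k|\le t$. By large deviations for finite irreducible Markov chains \cite[Section 3.1]{DZ}, a stationary path of $M$ of length at most $2k$ has a window outside $\mathcal A$ with probability at most $Cke^{-c_1\ell}$.
\end{itemize}
By \eqref{haag}, $\|X-\widetilde X\|$ therefore tends to zero faster than any power of $k$, and $\|\widetilde X\|\le Ck^{3/2}$. Define $\widetilde X'$ in the same way from $X'$ and $\mathcal A'$. It suffices to show that $\|(\widetilde X'\widetilde X)^4\|\to0$.

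\emph{Step 2: changing the order costs only a logarithmic factor.}
Say that a finitely supported vector \emph{starts in} $\mathcal A'$ if every word in its support has length at least $2\ell$ and all windows among its first $2\ell$ letters lie in $\mathcal A'$. Define starting in $\mathcal A$ likewise. We claim that if $h$ starts in $\mathcal A'$, then $\widetilde Xh$ starts in $\mathcal A$ and
\begin{equation}\label{junc}
\|\widetilde Xh\|_2\le(1+|\kappa|)\,\ell^{3/2}\|\widetilde X\|_2\|h\|_2 .
\end{equation}

Apply \eqref{prod} with $Y=\widetilde X$. In a nonzero term with $d\ge\ell$, the first window of $y$ would lie in $\mathcal A'$ and its reversal in $\mathcal A$, contrary to \eqref{disj}. So $d<\ell$. Then $a\ge3\ell$, which shows that $\widetilde Xh$ starts in $\mathcal A$.

Fix $d<\ell$ and take a word in the support of $U_{a,d}$. All windows among its first $a$ letters lie in $\mathcal A$. Its window at positions $a+1,\dots,a+\ell$ occurs at positions $d+1,\dots,d+\ell$ of a word in the support of $h$, so it lies in $\mathcal A'$. By \eqref{disj}, $U_{a,d}$ and $U_{a',d}$ have disjoint supports when $a'\ge a+\ell$. Each word thus occurs for at most $\ell$ values of $a$, and \eqref{piece} gives
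\[
\Big\|\sum_aU_{a,d}\Big\|_2^2\le\ell\sum_a\|U_{a,d}\|_2^2\le\ell\,\|\widetilde X\|_2^2\|h\|_2^2 .
\]
The same argument applies to $U'_{a,d}$. Summing over $d<\ell$ proves \eqref{junc}. The claim also holds with the roles of the two phases exchanged.

\emph{Step 3: eight phases.}
The vector $\widetilde X$ starts in $\mathcal A$. Seven applications of Step 2, together with \eqref{small}, give $\|(\widetilde X'\widetilde X)^4\|_2\le C\ell^{11}k^{-2}$. This product is supported on lengths at most $16k$, so \eqref{haag} yields
\[
\|(\widetilde X'\widetilde X)^4\|\le C\ell^{11}k^{-1/2}\longrightarrow0 .
\]

Choose $k$ so large that $\|(X'X)^4\|\le1/2$, and let $W$ be the product of the first $8k$ projections of Method~\ref{m2}. Then $W-\Pi=\rho^{4k}(X'X)^4$ has norm at most $\rho^{4k}/2$. The remaining steps are contractions that fix $\Pi$, so \eqref{err} gives
\[
\mathcal E(i_1,\dots,i_K)\le(1-c)^{-1}\big(\rho^{8k}/4\big)^{\lfloor K/(8k)\rfloor}.\qedhere
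\]
\end{proof}

The error never increases under projections. Lemma~\ref{lim} therefore turns Theorems~\ref{rate}, \ref{three} and~\ref{four} into a statement about iteration counts.

\begin{corollary}
Let $t\ge3$, $\gamma\ne1$ and $\delta\in(0,1)$. For every sufficiently small fixed tolerance $\varepsilon$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item The number of steps that MRBK needs to reach $\mathrm{RSE}<\varepsilon$ is within a factor $1\pm\delta$ of $\log\varepsilon/\log\rho$.
\item If $t=3$, every rule needs at least $(1-\delta)\log\varepsilon/\log\rho$ steps, even a rule that knows $x_\star$.
\item If $t\ge4$, Method~\ref{m2} with $k$ as in Theorem~\ref{four} needs at most $(1+\delta)\log\varepsilon/\log\tilde\rho$ steps. For small $\delta$ this is fewer than MRBK needs, by a constant factor.
\end{enumerate}
\end{corollary}

\section{Numerical results}\label{s6}

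Sun and Qin \cite[Tables 1 and 2]{SQ} report the number IT of MRBK steps needed to reach $\mathrm{RSE}<10^{-6}$. Their matrices are sparse Gaussian with density $0.01$ and normalized rows, and $t=\lceil\|A\|_2^2\rceil$. Table~\ref{tab} evaluates \eqref{curve} at $k=\mathrm{IT}$ with $p=m/(tn)$; no new runs were made. If the limit describes these matrices well, the last column should be near $10^{-6}$. The table also compares $\rho$ with the limit of the bound \eqref{SQ}, which is
\[
1-\frac{(1-\sqrt\gamma)^2}{(t-1)(1+\sqrt p)^2}.
\]

\begin{table}[ht]
\centering
\caption{The limiting theory and the iteration counts reported in \cite{SQ}.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$m\times n$&$t$&bound \eqref{SQ}&$\rho$&reported IT&$\mathcal E_{\mathrm{IT}}$\\
\midrule
$6000\times1000$&13&0.938&0.555&21&$2.3\times10^{-6}$\\
$6000\times1500$&10&0.958&0.662&29&$8.0\times10^{-7}$\\
$6000\times2000$&8&0.971&0.741&36&$9.3\times10^{-7}$\\
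$6000\times2500$&7&0.980&0.818&51&$7.4\times10^{-7}$\\
$6000\times3000$&6&0.986&0.870&68&$8.7\times10^{-7}$\\
$1000\times6000$&3&0.885&0.486&10&$8.8\times10^{-5}$\\
$1500\times6000$&3&0.925&0.609&21&$9.9\times10^{-7}$\\
$2000\times6000$&3&0.950&0.707&28&$1.1\times10^{-6}$\\
$2500\times6000$&3&0.967&0.785&40&$7.1\times10^{-7}$\\
$3000\times6000$&3&0.978&0.849&56&$7.4\times10^{-7}$\\
\bottomrule
\end{tabular}
\end{table}

In nine cases, the first $k$ with $\mathcal E_k<10^{-6}$ is within two of the reported count. The exception is the $1000\times6000$ matrix. Its reported value $\|A\|_2^2=2.01$ lies just above the point where $t$ changes, while the limiting value is $1.98$. With $t=2$ the formula gives $\mathcal E_{10}=2.7\times10^{-7}$. This suggests that those runs used two blocks, but we cannot confirm it.

All the underdetermined parameter choices in the table fall under Theorem~\ref{three}, and all the overdetermined ones under Theorem~\ref{four}.

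\section{Conclusions}\label{s7}

On large random systems with a fixed number of equal blocks, the maximum residual rule settles into a cyclic order after one sweep. For non-square systems with $t\geq3$, its convergence factor is the number $\rho$ in \eqref{rho}. No selection rule does better with three blocks. With four or more, a fixed order that occasionally exchanges two blocks does strictly better.

These results take the dimension to infinity before the number of steps. The proof of Theorem~\ref{four} requires long phases and gives a small gain, so it does not establish a practical advantage at ordinary tolerances. The best possible factor for $t\ge4$ remains open, as does the order chosen by the adaptive MRABK method.

\end{document}
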